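\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tent}{\operatorname{tent}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Model-free Reinforcement Learning for Partially and Fully Observed Diffusions: A Multiple Spike Variation Approach}
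\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that an unknown continuous-time stochastic control problem can be solved globally from polynomially many episodes, even if the state is hidden and each episode reveals only its total cost. The state is a uniformly elliptic diffusion with controlled drift and controlled volatility, and the action has dimension $l$. When the state is seen through an unknown sensor in white noise, $O(\eps^{-15(l+1)})$ episodes give a policy that is $\eps$-optimal among \emph{all} history-dependent policies. No policy class, value class, observability condition or convexity is needed, and the exponent does not depend on the dimension of the state or of the observation. When the state is seen exactly, we show that the minimax number of episodes for selecting an $\eps$-best member of a large class $\Pi$ of Lipschitz feedback policies is $\eps^{-(l+4)+o(1)}\log|\Pi|$. Without ellipticity, the exponent in both problems is at least the state dimension. The proofs expand the cost in simultaneous spike variations. This produces signed importance weights of polynomial size between controls whose path laws may be mutually singular.
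\end{abstract}

\section{Introduction}

In model-free reinforcement learning (RL), an agent looks for a good policy by experimenting with a system whose equations it does not know. Bo, Huang and Wang \cite{BHW} recently studied this problem for controlled diffusions with very little cost information: one number per episode. They use the stochastic maximum principle (SMP) to turn differences of total costs into a policy gradient, and they give conditions under which this gradient tends to zero. Their error bound contains the gap between the limiting cost and the best cost in the policy class. This gap is not controlled, and neither is the number of episodes. We ask whether total costs suffice for global optimality, and how many episodes this takes. Since total costs make sense without a Markov state, we also ask whether the state has to be observed at all.

A global guarantee requires information about policies that were never run. The usual tool is importance sampling, but controls with different volatilities can have mutually singular path laws, and after time discretization the weights grow exponentially in the number of steps. Our starting point is the spike variation of the SMP, which changes a control on one short interval. For an elliptic diffusion, the bounds on the effects of disjoint spikes multiply. The cost therefore has a rapidly convergent expansion in sets of spikes, and truncating it gives weights that are signed but only polynomially large.

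\subsection{Literature Review}

The SMP for controlled volatility was proved by Peng \cite{Peng} by means of spike variations. Continuous-time RL has mostly been built on dynamic programming; see \cite{WZZ,JZ} for stochastic policies and \cite{CGZ} for deterministic ones. Global convergence of exact policy gradient methods was obtained under structural conditions in \cite{RSZ,ZL}. Among finite-sample results, the closest in spirit is that of Mou \cite{Mou}, who showed that ellipticity makes model-free value approximation possible. There, and in Yao et al.\ \cite{YZYZ}, the volatility does not depend on the action. Ma et al.\ \cite{MWZZ} assume a known volatility, which may be controlled when the state is scalar. In \cite{Mou,YZYZ,MWZZ} the agent observes states and running rewards.

In discrete time, Kearns, Mansour and Ng \cite{KMN} evaluate a whole policy class from random trajectories, also under partial observation, at a cost exponential in the horizon. Applied to a discretized diffusion, this gives a bound exponential in a power of $1/\eps$. Exponential dependence on the horizon cannot be avoided in general \cite{KAL,JLRSS}. Polynomial bounds are known under low rank \cite{SDMMS} and, for partially observed problems, under conditions that make observations informative about the hidden state \cite{LCSJ}. Learning from total rewards was studied in \cite{EMM}. For deterministic policies with continuous actions, Kallus and Uehara \cite{KU} note that the rates of their cumulative importance sampling estimators deteriorate with the horizon.

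Several of our tools are borrowed. Truncated sums of mixed differences are the sparse grids of Smolyak \cite{Smolyak}, and the coefficient estimate in Step 1 of the proof of Proposition \ref{prop:P} follows Cohen, DeVore and Schwab \cite{CDS}. Truncated expansions of importance weights appear in RL \cite{TVM} and in causal inference \cite{CEY}. We also use the parametrix method \cite{Friedman}, whose stability under perturbation was studied in \cite{KKM}; the pathwise form of the filter \cite{Clark,FP}; the Hermite expansion of the filter \cite{LMR}; and the soft covering idea of \cite{HV}.

\subsection{Our Contributions}

The first contribution is a polynomial bound for partially observed diffusions (Theorem \ref{thm:P}). One batch of open-loop experiments estimates the cost of every history-dependent policy to accuracy $\eps$, simultaneously. The policies may be discontinuous and may switch arbitrarily fast. The sensor is unknown and may be uninformative. To our knowledge, no polynomial bound was available for this nonparametric problem, even for a fixed state dimension.

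The second contribution concerns the fully observed problem of \cite{BHW}. We find the best policy in a given Lipschitz class, without assuming that the class contains a good one, and we identify the optimal exponent $l+4$ (Theorems \ref{thm:F} and \ref{thm:lower}).

The third contribution is the method behind both results: a substitute for Girsanov's theorem that covers changes of volatility and does not involve the coefficients (Propositions \ref{prop:P} and \ref{prop:F}).

These results count episodes. The constants are very large and depend on the dimensions, and we do not claim that the final minimization is computationally efficient. Unlike \cite{BHW}, we assume bounded coefficients, compact actions and ellipticity. Proposition \ref{prop:deg} shows that ellipticity cannot simply be dropped.

Section \ref{sec:problem} states the two learning problems. Section \ref{sec:method} presents the weights and the algorithm, Section \ref{sec:main} gives the main results, and Section \ref{sec:conclusion} lists open questions. The proofs are in Appendices \ref{app:main} and \ref{app:aux}.

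\medskip
{\bf Notations.}\quad The parameter $\eta\in(0,1/10)$ is small and is fixed at the end of each argument.
\begin{center}
\begin{tabular}{ll}
$\|\cdot\|$ & Operator norm on bounded Borel functions (total variation of a kernel)\\
$\mathcal P(\A)$, $\dirac_a$, $\mathcal W_1$ & Probability measures on $\A$, Dirac mass, Wasserstein distance\\
$\osc_Iy$ & $\sup_{s,t\in I}|y_t-y_s|$\\
$|\kappa|$, $\kappa!$, $w^\kappa$ & $\sum_v\kappa_v$, $\prod_v\kappa_v!$, $\prod_vw_v^{\kappa_v}$ for a multi-index $\kappa$\\
$|\kappa|_0$ & Number of nonzero entries of $\kappa$\\
$\tent(r)$ & $(1-|2r-1|)_+$\\
$C$ & A constant depending only on $d,l,m,M,\eta$, which may change\\
$O(\eta)$ & An exponent bounded by $\eta$ times a constant depending only on $l$
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

We rescale time so that the horizon is $1$. The action set is $\A=[0,1]^l$. Let $W$ be a $d$-dimensional Brownian motion and let $\xi$ be an independent initial state with an arbitrary law. A control is an $\A$-valued process, progressively measurable in a filtration for which $W$ is a Brownian motion. Its state and total cost are
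\begin{align}\label{SDE}
\d X_t=b(t,X_t,\alpha_t)\d t+\sigma(t,X_t,\alpha_t)\d W_t,\quad X_0=\xi,\qquad
R=\int_0^1f(t,X_t,\alpha_t)\d t+g(X_1).
\end{align}
We write $J(\alpha)=\E[R]$ and $\Sigma=\sigma\sigma^\top$. The sensor is a function $h:\R^d\to\R^m$.

\begin{ass}\label{ass}
There is a constant $M\ge1$ such that:
\begin{itemize}
\item[{\rm(A1)}] $b,\sigma,f,g$ are bounded by $M$ and are $M$-Lipschitz for the metric $|t-t'|^{1/2}+|x-x'|+|a-a'|$.
\item[{\rm(A2)}] $\Sigma\ge M^{-1}I_d$.
\item[{\rm(A3)}] $h$ and its derivatives up to order three are bounded by $M$.
\end{itemize}
\end{ass}

Assumption \ref{ass} is in force unless stated otherwise. The agent knows $d,l,m,M$, but not $b,\sigma,f,g,h$ or the law of $\xi$. Every episode has fresh noise and a fresh initial state, and the agent learns $R$ when it ends. We consider two kinds of observation.

\medskip
{\bf(P) Partial observation.} The agent sees $Y_t=\int_0^th(X_s)\d s+B_t$, where $B$ is an independent Brownian motion. Let $\mathcal U$ be the set of all progressively measurable maps $u:[0,1]\times C([0,1];\R^m)\to\A$. We use the standard weak formulation. Under a reference probability $\Pb^0$, the process $Y$ is a Brownian motion independent of $(\xi,W)$, the state solves \eqref{SDE} with $\alpha_t=u(t,Y)$, and
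\begin{align}\label{ref}
J(u)=\E^0[R\,\mathcal E],\qquad \mathcal E=\exp\Big(\int_0^1h(X_t)\cdot\d Y_t-\frac12\int_0^1|h(X_t)|^2\d t\Big).
\end{align}
The goal is to approach $\inf_{u\in\mathcal U}J(u)$.

\medskip
{\bf(F) Full observation.} The agent sees $X$. Let $\Psi$ be the set of maps $u:[0,1]\times\R^d\to\A$ with
\[
|u(t,x)-u(t',x')|\le M(|t-t'|^{1/2}+|x-x'|),
\]
and let $J(u)$ be the cost of $\alpha_t=u(t,X_t)$. Given a finite class $\Pi\subset\Psi$, the goal is to find a member whose cost is close to $\min_\Pi J$.

\medskip
We will use the following standard estimates.

\begin{lemma}\label{lem:basic}
Let $\alpha$ be a control with state $X$ and filtration $(\mathcal F_t)$.
\begin{itemize}
\item[{\rm(i)}] $\E[|X_t-X_s|^q\mid\mathcal F_s]^{1/q}\le C\sqrt{q(t-s)}$ for $q\ge1$ and $s\le t$. The H\"older seminorm $[X]$ of order $(1-\eta)/2$ satisfies $\E\exp([X]^2/C)\le C$.
\item[{\rm(ii)}] $|J(\alpha)-J(u)|^2\le C\,\E\int_0^1|\alpha_t-u(t,X_t)|^2\d t$ for every $u\in\Psi$.
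\end{itemize}
\end{lemma}

\section{Spike-based Reinforcement Learning}\label{sec:method}

\subsection{The Spike Estimate}

An \emph{action path} is a deterministic measurable map $\alpha:[0,1]\to\mathcal P(\A)$. It drives the diffusion whose drift, covariance and running cost are the averages of $b,\Sigma,f$ under $\alpha_t$. Ordinary $\A$-valued paths are the Dirac-valued ones. For $\lambda\in\mathbb C$ with $|\lambda|\le1$ and a continuous path $y$ in $\R^m$, set
\begin{align*}
U^{\alpha}_{s,t}\varphi(x)=\E\Big[\varphi(X_t)\exp\Big(&\int_s^t\big(\lambda f-\tfrac12|h|^2\big)\d r+y_t\cdot h(X_t)-y_s\cdot h(X_s)\\
&-\int_s^ty_r\cdot\d h(X_r)\Big)\,\Big|\,X_s=x\Big].
\end{align*}
Then $U_{s,t}=U_{s,r}U_{r,t}$, and $U_{s,t}$ depends on $y$ only through its increments on $[s,t]$. Define
\begin{align}\label{Phi}
\Phi(\alpha,y)=\E\big[U^\alpha_{0,1}g(\xi)\big]\Big|_{\lambda=0}+\frac1{2\pi\mathrm i}\oint_{|\lambda|=1}\E\big[U^\alpha_{0,1}1(\xi)\big]\frac{\d\lambda}{\lambda^2}.
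\end{align}
By Cauchy's formula, the second term extracts the running cost. Under $\Pb^0$, the processes $h(X)$ and $Y$ have zero covariation. Integrating by parts in \eqref{ref} and conditioning on $Y$ therefore gives $\E^0[R\,\mathcal E\mid Y]=\Phi(u(\cdot,Y),Y)$. In particular,
\begin{align}\label{JPhi}
J(u)=\E^0\big[\Phi(u(\cdot,Y),Y)\big],\qquad u\in\mathcal U.
\end{align}

\begin{lemma}\label{lem:spike}
There are $C,\eps_0>0$, depending only on $d,l,m,M,\eta$, such that the following holds with
\[
\varpi=1+\osc_{[s,t]}y,\qquad K_{s,t}=\exp\big(C\varpi+C\varpi^2(t-s)\big).
\]
\begin{itemize}
\item[{\rm(i)}] $\|U^\alpha_{s,t}\|\le K_{s,t}$. Let $I=[s,s+\tau]\subset[s,t]$. If $\alpha=\alpha'$ on $(s+\tau,t]$, and their time averages over $I$ are within $\mathcal W_1$-distance $\delta$, then
\begin{align}\label{spike}
\|U^\alpha_{s,t}-U^{\alpha'}_{s,t}\|\le K_{s,t}\big(\delta+\sqrt\tau+\osc_Iy\big)\Big(\frac\tau{t-s}\Big)^{1-\eta}.
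\end{align}
\item[{\rm(ii)}] On constant paths, the map $\mu\mapsto U^\mu_{s,t}$ extends to the complex measures
\[
\mu+\sum_vz_v(\dirac_{a_v}-\dirac_{a'_v}),\qquad\mu\in\mathcal P(\A),\quad\sum_v|z_v|\,|a_v-a'_v|^{1-\eta}<2\eps_0,
\]
where the sum is finite. The extension is holomorphic in $(z_v)$ and has norm at most $K_{s,t}$.
\end{itemize}
\end{lemma}

The bound \eqref{spike} is in operator norm, so it can be multiplied over disjoint intervals. Its last factor makes the sum over the positions of a spike almost bounded. With $\delta=0$, it says that the order in which actions are played inside a short interval hardly matters.

Fix $\theta_0>0$ such that $\E^0K_{s,t}^2\le C$ whenever $t-s\le\theta_0$ and $y=Y$. This is possible because $\osc_{[s,t]}Y/\sqrt{t-s}$ has Gaussian tails. For scalars or operators $F(\alpha,y)$, we write $\tn{F}\le a$ if
\[
\sup_\alpha\|F(\alpha,y)\|\le G(y)\quad\text{for a Borel function $G$ with }\E^0G(Y)\le a.
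\]
Because the supremum is inside the expectation, such a bound survives the substitution $\alpha=u(\cdot,Y)$.

\subsection{Partial Observation: Weights for All Action Paths}

The next result expresses every action path, however irregular, as a signed average of one fixed family of experiments.

\begin{prop}\label{prop:P}
For $\eps\in(0,1)$ there are a random variable $\zeta$ with law $\nu$, piecewise constant $\A$-valued paths $\alpha^\zeta$, real Borel weights $\Lambda(\alpha,\zeta)$ and a number $1\le\B\le C\eps^{-(3l+2)-O(\eta)}$, all determined by $d,l,m,M,\eta,\eps$, with the following properties. We have $|\Lambda|\le\B$, the functions $\Lambda(\alpha,\cdot)$ span a space of dimension at most $\B$, and
\begin{align}\label{reproduce}
\tn{\Phi(\alpha,y)-\E_\nu[\Lambda(\alpha,\zeta)\Phi(\alpha^\zeta,y)]}\le\eps.
\end{align}
\end{prop}

The construction is given in the proof. An experiment cuts $[0,1]$ at a few random points and draws a random mixture of actions for each piece. The mixture is then played by fast switching.

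The dependence of $\Phi$ on the observation can also be reduced to polynomially many coefficients. Let $(e_\kappa)$ be the orthonormal basis of $L^2$ of Wiener measure formed by products of normalized Hermite polynomials in the variables $\int\phi_v\cdot\d Y$, where $(\phi_v)$ is the Haar basis of $L^2([0,1];\R^m)$.

\begin{lemma}\label{lem:hermite}
For $\eps'\in(0,1)$ there is a set $\mathcal K$ of multi-indices, determined by $d,l,m,M,\eta,\eps'$, such that $\sum_{\kappa\in\mathcal K}3^{|\kappa|}\le C(\eps')^{-2-O(\eta)}$ and the following holds. If $\mathsf P$ is the orthogonal projection onto the span of $(e_\kappa)_{\kappa\in\mathcal K}$, then $\|(I-\mathsf P)\Phi(\alpha,\cdot)\|_{L^2}\le\eps'$ for every action path $\alpha$.
\end{lemma}

\subsection{Full Observation: Weights for Feedback Policies}\label{sec:tree}

Under (F) we take $h=0$ and $y=0$. The target actions now depend on the state, so we use a causal construction.

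Fix integers $j_0<j_1$ and put $\delta_j=2^{-j^2}$. For $j_0\le j\le j_1$, divide $[0,1)$ into \emph{cells} of level $j$ and length $\delta_j^2$. Cells of level $j_0$ are \emph{roots}. Write $t_c$ for the left endpoint of a cell $c$ and $c^-$ for its parent. Draw independent \emph{digits} $\zeta_c$ with law $\nu_j$ at level $j$. Here $\nu_{j_0}$ is uniform on $\A\cap\delta_{j_0}\mathbb Z^l$, and for $j>j_0$,
\[
\nu_j(a)\ \propto\ (1+|a|/\delta_{j-1})^{-l-2},\qquad a\in\delta_j\mathbb Z^l.
\]
The experiment plays $\alpha^\zeta_t$, the Euclidean projection of $\sum_{c\ni t}\zeta_c$ onto $\A$.

Let $\lfloor\cdot\rfloor_j$ round each coordinate down to a multiple of $\delta_j$. For $u\in\Psi$ and a cell $c$ of level $j$, use the observed states to define
\[
\zeta^u_c=\lfloor u(t_c,X_{t_c})\rfloor_j-\lfloor u(t_{c^-},X_{t_{c^-}})\rfloor_{j-1},\qquad
w_c=\frac{\mathbf 1\{\zeta_c=\zeta_c^u\}}{\nu_j(\zeta_c^u)},
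\]
where the parent term is omitted for roots. Starting from level $j_1$, define polynomials in $z$ by
\begin{align}\label{recursion}
V_c=\prod_{c'\text{ child of }c}G_{c'},\qquad G_c=1+z^{j^2}(w_c-1)+w_c(V_c-1),\qquad\Lambda^u(z)=\prod_{c\text{ root}}w_cV_c.
\end{align}
Empty products equal $1$. Then $\Lambda^u(1)=\prod_cw_c$ is the ordinary importance weight. Our weight $\Lambda^u_D$ is the sum of the coefficients of $\Lambda^u(z)$ of degree at most $D$.

\begin{prop}\label{prop:F}
There is $j_0$, depending only on $d,l,M,\eta$, such that for all integers $D\ge1$ and $j_1>\max(j_0,\sqrt D)$, and all $u\in\Psi$,
\[
\E[(\Lambda^u_D)^2]\le C2^{(l+2+\eta)D},\qquad\big|\E[\Lambda^u_DR]-J(u)\big|\le C2^{-(1-6\eta)D}.
\]
\end{prop}

\subsection{Algorithm Design and Comparison}

\begin{algorithm}[htbp]
\caption{Model-free RL with signed weights}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\eps$, group size $n_0$, odd number of groups $n_1$.
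\STATE \textbf{(1) Exploration:} Run $n_0n_1$ episodes with independent open-loop controls $\alpha^{\zeta_i}$, taken from Proposition \ref{prop:P} under (P) and from Section \ref{sec:tree} under (F). Record the observations and the total costs $R_i$.
\STATE \textbf{(2) Evaluation:} In each group, compute
\begin{align*}
\text{(P)}\quad&\tilde J(u)=\E^0\big[\hat\Phi(u(\cdot,Y),Y)\big],\qquad\hat\Phi(\alpha,y)=\frac1{n_0}\sum_iR_i\,\Lambda(\alpha,\zeta_i)\sum_{\kappa\in\mathcal K}e_\kappa(Y^i)e_\kappa(y);\\
\text{(F)}\quad&\tilde J(u)=\frac1{n_0}\sum_iR_i\,\Lambda^u_D(\zeta_i,X^i).
\end{align*}
Let $\hat J(u)$ be the median of $\tilde J(u)$ over the groups.
\STATE \textbf{(3) Exploitation:} Output $\hat u$ with $\hat J(\hat u)\le\inf\hat J+\eps/3$, where $u$ ranges over $\mathcal U$ under (P) and over $\Pi$ under (F).
\end{algorithmic}
\end{algorithm}

The expectation in Algorithm \ref{alg} is over a Brownian motion with the data held fixed, so it needs no further episodes. In both settings, observations are used only on a finite time grid.

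The method of \cite{BHW} perturbs the current policy once per parameter and compares trajectories driven by the same Brownian path. It recovers the first variation of the cost. Algorithm \ref{alg} never reuses noise, and its experiments depend neither on the policies to be evaluated nor on earlier data. It recovers enough higher variations to determine the cost globally. Unlike the methods of \cite{JZ,Mou}, it fits no value function of the state.

\section{Main Results}\label{sec:main}

We begin with the hidden state. Throughout, $\eps,\beta\in(0,1)$.

\begin{theorem}[Global optimality under partial observation]\label{thm:P}
In setting {\rm(P)}, there is a constant $C$, depending only on $d,l,m,M$, such that Algorithm \ref{alg} can be run with at most
\[
C\,\eps^{-15(l+1)}\log(2/\beta)
\]
episodes and then satisfies, with probability at least $1-\beta$,
\[
\sup_{u\in\mathcal U}|\hat J(u)-J(u)|\le\eps/3\qquad\text{and}\qquad J(\hat u)\le\inf_{u\in\mathcal U}J(u)+\eps.
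\]
\end{theorem}

\begin{remark}
The model need not be identifiable, and the filter is never estimated. The first inequality also applies to any other functional of the form \eqref{SDE} whose total is observed. Finitely many expectation constraints can therefore be imposed on the estimates and met up to an error $\eps$. We do not expect the exponent $15(l+1)$ to be optimal.
\end{remark}

Under full observation we obtain the exact exponent.

\begin{theorem}[The best policy in a class]\label{thm:F}
In setting {\rm(F)}, for every $\gamma>0$ there is a constant $C$, depending only on $d,l,M,\gamma$, with the following property. For every finite $\Pi\subset\Psi$, Algorithm \ref{alg} can be run with at most
\[
C\,\eps^{-(l+4)-\gamma}\log(2|\Pi|/\beta)
\]
episodes and then satisfies $J(\hat u)\le\min_\Pi J+\eps$ with probability at least $1-\beta$.
\end{theorem}

\begin{remark}
Let $\{u^\psi:\psi\in\R^p,\ |\psi|\le r\}\subset\Psi$ satisfy $|u^\psi-u^{\psi'}|(t,x)\le M(1+|x|)|\psi-\psi'|$, as in \cite{BHW}, and let $\E|\xi|^2\le M$. By Lemma \ref{lem:basic}, $J(u^\psi)$ is Lipschitz in $\psi$. Applying Theorem \ref{thm:F} to a net gives a globally $\eps$-optimal parameter, with $\log|\Pi|\le p\log(1+Cr/\eps)$. No term accounting for non-global stationary points remains.
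\end{remark}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $d=1$, $b=0$, $\sigma=1$ and $M=3$. There are $c,\eps_1>0$, depending only on $l$, such that for $\eps<\eps_1$ and $\log\mathsf N\ge\eps^{-2}$ there is a class $\Pi\subset\Psi$ with $|\Pi|\le\mathsf N$ and the following property. Suppose that an algorithm uses $n\ge1$ episodes, with arbitrary adaptive controls and continuous observation of $X$. Suppose that, for all $f,g$ satisfying {\rm(A1)} and every initial law, it returns $\hat u\in\Pi$ with $J(\hat u)\le\min_\Pi J+\eps$ with probability at least $2/3$. Then
\[
n\log(1000n)\ge c\,\eps^{-(l+4)}\log\mathsf N.
\]
\end{theorem}

\begin{prop}[The role of ellipticity]\label{prop:deg}
Drop {\rm(A2)} and let $l=1$. For each $d$ there are $M,c>0$ such that, for small $\eps$, finding an $\eps$-optimal policy with probability $2/3$ requires at least $c\eps^{-d}$ episodes. This holds under {\rm(P)}, and under {\rm(F)} for a class with $\log|\Pi|\le d\log(1/\eps)$.
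\end{prop}

\section{Conclusion}\label{sec:conclusion}

For elliptic diffusions, total costs from polynomially many open-loop experiments are enough for global policy optimization, with controlled volatility and even with a hidden state. Three questions remain open: the optimal exponent under partial observation, the extension to hypoelliptic systems, and the identification of cases in which the learned cost can be minimized efficiently.

\appendix

\section{Proofs of Main Results}\label{app:main}

We use twice the following consequence of Hoeffding's inequality. If each of $n_1$ independent groups is accurate with probability at least $3/4$, then a majority is accurate, and hence so is the median, with probability at least $1-e^{-n_1/8}$.

\begin{proof}[Proof of Theorem \ref{thm:P}]
Apply Proposition \ref{prop:P} with accuracy $\eps$ and Lemma \ref{lem:hermite} with $\eps'=\eps/\B$. Let $(\chi_p)$ be an orthonormal basis in $L^2(\nu)$ of the span of the weights. By \eqref{ref},
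\[
\E[R\,\chi_p(\zeta)e_\kappa(Y)]=\E_\nu\big[\chi_p(\zeta)\langle\Phi(\alpha^\zeta,\cdot),e_\kappa\rangle\big].
\]
Let $r_{p\kappa}$ be the error in the empirical mean of this quantity over one group. Gaussian hypercontractivity gives $\|e_\kappa\|_{L^4}\le3^{|\kappa|/2}$; see \cite[Chapter 5]{Janson}. Since $\E^0\mathcal E^2\le C$, we have $\E[e_\kappa(Y)^2\mid\zeta]\le C3^{|\kappa|}$. Hence $\E r_{p\kappa}^2\le C3^{|\kappa|}/n_0$.

Expand $\Lambda(\alpha,\cdot)$ in the basis $(\chi_p)$. The Cauchy--Schwarz inequality gives, for all $\alpha$ and $y$,
\[
\big|\hat\Phi(\alpha,y)-\E_\nu[\Lambda(\alpha,\zeta)\Phi(\alpha^\zeta,y)]\big|
\le\B\,\E_\nu\big|(I-\mathsf P)\Phi(\alpha^\zeta,\cdot)(y)\big|+\B\Big(\sum_p\Big|\sum_{\kappa\in\mathcal K}r_{p\kappa}e_\kappa(y)\Big|^2\Big)^{1/2}.
\]
The right side does not depend on $\alpha$. By \eqref{JPhi} and \eqref{reproduce},
\[
\sup_{u\in\mathcal U}|\tilde J(u)-J(u)|\le2\eps+\B\Big(\sum_{p,\kappa}r_{p\kappa}^2\Big)^{1/2}.
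\]
The last term has second moment at most $C\B^3(\B/\eps)^{2+O(\eta)}/n_0$. It is at most $\eps$ with probability $3/4$ for some
\[
n_0\le C\B^{5+O(\eta)}\eps^{-4-O(\eta)}\le C\eps^{-(15l+14)-O(\eta)}.
\]
Choose $\eta$, depending only on $l$, so that the last $O(\eta)$ is at most $1$. Take $n_1\ge8\log(1/\beta)$ and replace $\eps$ by $\eps/9$ in the construction. This proves the first assertion. The second follows from the choice of $\hat u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:F}]
Take the least $D$ for which the bias bound in Proposition \ref{prop:F} is at most $\eps/6$. Since $|R|\le2M$, the variance of $\Lambda^u_DR$ is at most $C\eps^{-(l+2)-O(\eta)}$. By Chebyshev's inequality, $n_0=C\eps^{-(l+4)-O(\eta)}$ gives $|\tilde J(u)-J(u)|\le\eps/3$ with probability $3/4$, for each $u$. Take $n_1\ge8\log(|\Pi|/\beta)$, use a union bound over $\Pi$, and choose $\eta$ small in terms of $\gamma$ and $l$.
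\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: The instances.} Choose $\delta\in[20\eps,40\eps]$ with $1/(4\delta)\in\mathbb N$. Put $S=\lfloor\delta^2\log\mathsf N\rfloor$ and $L=S\delta^{-2}$, so that $\frac12\log\mathsf N\le L\le\log\mathsf N$. Let $\chi_1,\dots,\chi_L$ list the functions
\[
\tent(t/\delta^2-i)\,\tent\big((x\bmod S)-i'\big),\qquad0\le i<\delta^{-2},\quad0\le i'<S.
\]
Divide $\A$ into $Q=(4\delta)^{-l}$ equal cubes with centres $a_k$. With $\mathbf e$ the first unit vector, let
\[
\phi_k(a)=(\delta-|a-a_k-\delta\mathbf e|)_+-(\delta-|a-a_k+\delta\mathbf e|)_+.
\]
For $\vartheta_1,\dots,\vartheta_Q,v\in\{\pm1\}^L$, define
\[
f(t,x,a)=-\sum_{k,i}\vartheta_{ki}\chi_i(t,x)\phi_k(a),\qquad u_{k,v}(t,x)=a_k+\delta\mathbf e\sum_iv_i\chi_i(t,x).
\]
These functions are $3$-Lipschitz for the metric in (A1). Let $\xi$ be uniform on $[0,1000Sn^2]$. Then $X_t\bmod S$ is uniform, and $\phi_k(a_k+r\delta\mathbf e)=r\delta$ for $|r|\le1$. Therefore
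\begin{align}\label{lbcost}
J(u_{k,v})=\E g(X_1)-\frac{\delta}{9L}\,\vartheta_k\cdot v.
\end{align}

We need a multiset $\mathcal C$ of $\lceil e^{L/10}\rceil$ points of $\{\pm1\}^L$ with the following property. For every real polynomial $q$ of degree at most two, the fraction of $\mathcal C$ in $\{q>0\}$ is at least the fraction of the cube in that set, minus $e^{-L/25}$. There are at most $\exp(CL^3)$ such sets, by the Sauer--Shelah lemma. For independent uniform points, each condition fails with probability at most $\exp(-2e^{L/50})$, by Hoeffding's inequality. So $\mathcal C$ exists for small $\eps$. Let $\Pi=\{u_{k,v}:k\le Q,\ v\in\mathcal C\}$. Then $|\Pi|\le e^L\le\mathsf N$.

\emph{Step 2: The terminal cost acts as noise.} Let $\varsigma^{-2}=2\log(1000n)$. Draw independent $N(0,\varsigma^2)$ variables and clip them to $[-1,1]$, obtaining $(g_i)_{i\in\mathbb Z}$. Set
\[
g(i+r)=g_i\cos(\pi r/2)+g_{i+1}\sin(\pi r/2),\qquad r\in[0,1].
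\]
This $g$ satisfies (A1). The state paths do not depend on the controls. With probability at least $0.99$, the $n$ terminal states are more than $2$ apart and none of the $2n$ variables they use is clipped. Up to a coupling error of $0.01$, we may thus assume that episode $e$ returns
\[
R_e=-\sum_{k,i}\vartheta_{ki}A^e_{ki}+\varsigma Z_e,\qquad A^e_{ki}=\int_0^1\chi_i(t,X^e_t)\phi_k(\alpha^e_t)\d t,
\]
with independent standard Gaussians $Z_e$. For each of the $\delta^{-2}$ time cells, the corresponding $|A^e_{ki}|$ sum to at most $\delta^3$. Hence $\sum_{k,i}(A^e_{ki})^2\le\delta^4$.

Under $\Pb_0$, let all the $\vartheta_k$ be independent and uniform on the cube. Under $\Pb_k$, draw $\vartheta_k$ uniformly from $\mathcal C$ instead. Let $\hat k$ be the first index of $\hat u$. Under $\Pb_k$, except with probability $Q|\mathcal C|e^{-L/8}$, we have $\vartheta_{k'}\cdot v\le L/2$ for all $k'\ne k$ and $v\in\mathcal C$. Since $\delta/18>\eps$, \eqref{lbcost} shows that success then forces $\hat k=k$. Thus $\Pb_k(\hat k=k)\ge0.6$ for every $k$, if $\eps$ is small.

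\emph{Step 3: Information.} Fix $k$. Condition on the algorithm's random seed, all state paths and $(\vartheta_{k'})_{k'\ne k}$. Let $I_k$ be the conditional mutual information between $\vartheta_k$ and $(R_e)$ under $\Pb_0$. The coordinates of $\vartheta_k$ are independent, so $I_k$ is at most the sum over $i$ of the information about $\vartheta_{ki}$ given the other coordinates. Each term is at most the mean relative entropy caused by flipping $\vartheta_{ki}$, which equals $2\varsigma^{-2}\sum_e\E_0(A^e_{ki})^2$. Hence
\begin{align}\label{info}
\sum_kI_k\le2n\delta^4/\varsigma^2.
\end{align}

Let $\ell(v)$ be the conditional density of the observed costs given $\vartheta_k=v$, divided by its average over the cube. For fixed observations the $A^e$ are fixed, so $\log\ell$ is quadratic in $v$. Integrating the property of $\mathcal C$ over the level sets $\{\ell>r\}$, $0<r<e^{L/50}$, gives
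\[
\operatorname{avg}_{\mathcal C}\ell\ge\operatorname{avg}_{\rm cube}\min(\ell,e^{L/50})-e^{-L/50}.
\]
The left side is the density of the observations under $\Pb_k$ relative to $\Pb_0$. Integrating over $\{\hat k\ne k\}$ yields
\[
\Pb_k(\hat k=k)\le\Pb_0(\hat k=k)+\Pb_0\big(\log\ell(\vartheta_k)>L/50\big)+e^{-L/50}.
\]
Now $\E_0\log\ell(\vartheta_k)=I_k$ and $\Pb_0(\log\ell(\vartheta_k)<-r)\le e^{-r}$. So the middle term is at most $50(I_k+1)/L$. Averaging over $k$ gives $\sum_kI_k\ge QL/100$ for small $\eps$. With \eqref{info}, we obtain $n\ge\varsigma^2QL\delta^{-4}/200$, as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deg}]
Let $\xi,\sigma,f,h$ vanish and let $b_i(t,x,a)=a\tent(dt-i+1)$ for $i\le d$. For $v\in[0,1]^d$, the policy $u_v(t)=\sum_iv_i\tent(dt-i+1)$ leads to $X_1=v/(3d)$. Let $\Pi$ correspond to a grid of between $2c\eps^{-d}$ and $\eps^{-d}$ vectors whose terminal states are more than $6\eps$ apart. Draw $v$ uniformly from the grid and set $g(x)=-(3\eps-|x-v/(3d)|)_+$. Each episode has nonzero cost for at most one $v$, and each policy is $\eps$-optimal for at most one $v$. Comparing with the run in which every cost is zero, we see that the success probability is at most $(n+1)/|\Pi|$.
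\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The coefficients are bounded, so the exponential martingale inequality shows that the increments of $X$ are conditionally sub-Gaussian. This gives the moment bound. The Garsia--Rodemich--Rumsey inequality then gives the bound on $[X]$. For (ii), drive the closed-loop state $X^u$ with the same $(\xi,W)$. Gronwall's lemma bounds $\sup_t\E|X_t-X^u_t|^2$ by the stated right side, and $f,g,u$ are Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spike}]
In this proof, $K$ denotes any quantity of the form $\exp(C\varpi+C\varpi^2(t-s))$. It absorbs constants and powers of $\varpi$.

\emph{Step 1: Removing the stochastic integral.} Put $\psi_r(x)=(y_r-y_s)\cdot h(x)$. By It\^o's formula and Girsanov's theorem, $U_{s,t}\varphi=Q_{s,t}(e^{\psi_t}\varphi)$, where $Q$ is the Feynman--Kac propagator of $\frac12\Sigma:\nabla^2+\tilde b\cdot\nabla+q$ and
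\[
\tilde b=b-\Sigma\nabla\psi_r,\qquad q=\lambda f-\tfrac12|h|^2-b\cdot\nabla\psi_r-\tfrac12\Sigma:\nabla^2\psi_r+\tfrac12\nabla\psi_r^\top\Sigma\nabla\psi_r.
\]
These coefficients are affine in $\alpha_r$. The supremum norm and the Lipschitz constant in $x$ are at most $C\varpi$ for $\tilde b$ and $C\varpi^2$ for $q$. Since $|\psi_t|\le C\varpi$, it suffices to treat $Q$. Clearly $\|Q_{s,r}\|\le K$.

Let $\delta'=\delta+\sqrt\tau+\osc_Iy$, and mark the coefficients of $\alpha'$ by primes. Freezing the explicit time dependence at $s$ gives, uniformly in $x$,
\begin{align}\label{mean}
\Big|\int_I\big((\Sigma,\tilde b,q)-(\Sigma',\tilde b',q')\big)(r,x)\d r\Big|\le K\tau\delta'.
\end{align}

\emph{Step 2: The parametrix.} Let $p_\Gamma$ be the centred Gaussian density with covariance $\Gamma$. If $\Gamma/\theta$ lies in a sufficiently small complex symmetric neighbourhood of $\{M^{-1}I_d\le\Sigma\le M^2I_d\}$, then
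\begin{align}\label{gauss}
|\nabla^kp_\Gamma(x)|\le C\theta^{-(d+k)/2}e^{-|x|^2/(C\theta)},\qquad k\le4.
\end{align}
The derivative of $p_\Gamma$ with respect to $\Gamma$ in a direction $\Gamma'$ is $\frac12\Gamma':\nabla^2p_\Gamma$. Put $\Gamma_{r,t}(z)=\int_r^t\Sigma(r',z)\d r'$ and
\begin{align*}
Z_{r,t}\varphi(x)&=\int p_{\Gamma_{r,t}(z)}(z-x)\varphi(z)\d z,\\
H_{r,t}\varphi(x)&=\int\Big[\tfrac12\big(\Sigma(r,x)-\Sigma(r,z)\big):\nabla_x^2+\tilde b(r,x)\cdot\nabla_x+q(r,x)\Big]p_{\Gamma_{r,t}(z)}(z-x)\varphi(z)\d z.
\end{align*}
By \eqref{gauss}, $\|Z_{r,t}\|\le C$ and $\|H_{r,t}\|\le C(\varpi(t-r)^{-1/2}+\varpi^2)$. Replacing $\Gamma_{r,t}(z)$ by $\Gamma_{r,t}(x)$ changes $Z_{r,t}$ by at most $C\sqrt{t-r}$. So $Z_{r,t}\varphi\to\varphi$ uniformly as $r\uparrow t$, for bounded Lipschitz $\varphi$. It\^o's formula applied to $Z_{r,t}\varphi$ gives
\begin{align}\label{volterra}
Q_{s,t}=Z_{s,t}+\int_s^tQ_{s,r}H_{r,t}\d r.
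\end{align}
This is an identity between kernels, so it holds for bounded Borel $\varphi$.

Let $k(\theta)=C(\theta^{\eta/2-1}+\varpi\theta^{-1/2}+\varpi^2)$, which dominates $\|H_{t-\theta,t}\|$. Choose $\varkappa=C'\varpi^2$ with $C'$ so large that the decreasing function $\tilde k(\theta)=e^{-\varkappa\theta}k(\theta)$ has integral at most $\eta/2$ over $(0,\infty)$.

\emph{Step 3: Proof of {\rm(i)}.} Put $\theta=t-s$. By \eqref{mean} and \eqref{gauss}, $\|Z_{s,t}-Z'_{s,t}\|\le K\delta'\tau/\theta$. We claim that also
\begin{align}\label{source}
\Big\|\int_I\big(Q_{s,r}H_{r,t}-Q'_{s,r}H'_{r,t}\big)\d r\Big\|\le K\delta'\tau/\theta.
\end{align}
If $\theta\le2\tau$, each of the two integrals has norm at most $K\sqrt\tau$, which suffices.

Let $\theta>2\tau$ and $|\varphi|\le1$. For $r\in I$, define $F_r$ in the same way as $H_{r,t}\varphi$, but with the covariance $\Gamma_{s+\tau,t}(z)$, which is common to $\alpha$ and $\alpha'$. By \eqref{gauss},
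\[
|H_{r,t}\varphi-F_r|\le K\tau\theta^{-3/2},\qquad|F_r|\le K\theta^{-1/2},\qquad\operatorname{Lip}F_r\le K/\theta.
\]
The Feynman--Kac formula gives $|Q_{s,r}F_r-F_r|\le K(\sqrt\tau\operatorname{Lip}F_r+\tau\sup|F_r|)$. Hence $|Q_{s,r}H_{r,t}\varphi-F_r|\le K\sqrt\tau/\theta$, and likewise with primes. Finally, $F_r$ is linear in the coefficients at time $r$. So \eqref{mean} gives $|\int_I(F_r-F'_r)\d r|\le K\delta'\tau/\theta$, and \eqref{source} follows.

For $r>s+\tau$ we have $H_{r,t}=H'_{r,t}$. The preceding bounds also hold at every terminal time $t'\in[s+\tau,t]$. Thus the bounded function $D(r)=\|Q_{s,r}-Q'_{s,r}\|$ satisfies
\[
D(t')\le K\delta'\Big(\frac\tau{t'-s}\Big)^{1-\eta}+\int_{s+\tau}^{t'}D(r)k(t'-r)\d r.
\]
Chebyshev's integral inequality for oppositely monotone functions gives, for every $\theta>0$,
\[
\int_0^\theta(\theta/r)^{1-\eta}\tilde k(\theta-r)\d r\le\frac1\eta\int_0^\theta\tilde k(r)\d r\le\frac12.
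\]
It follows that $\sup_{s+\tau\le r\le t}(r-s)^{1-\eta}e^{-\varkappa(r-s)}D(r)\le2K\delta'\tau^{1-\eta}$. This proves \eqref{spike}.

\emph{Step 4: Proof of {\rm(ii)}.} Extend the coefficients affinely to complex measures of mass one. A mixed difference of $\Sigma$ in $x$ and $a$ is at most
\[
C\min(|x-x'|,|a-a'|)\le C|x-x'|^\eta|a-a'|^{1-\eta}.
\]
The perturbation of $\Sigma$ therefore has $\eta$-H\"older norm at most $C\eps_0$ in $x$. The supremum bounds on $\tilde b$ and $q$ persist. For small $\eps_0$, \eqref{gauss} applies. So $Z$ and $H$ are holomorphic in $(z_v)$, with $\|Z\|\le C$ and $\|H_{r,t}\|\le k(t-r)$. Since $\int\tilde k\le1/2$, the Neumann series of \eqref{volterra} converges uniformly, and its sum has norm at most $2Ce^{\varkappa(t-s)}$. The sum is holomorphic. On probability measures it equals $Q_{s,t}$, by uniqueness of bounded solutions of \eqref{volterra}.
\end{proof}

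\begin{proof}[Proof of Proposition \ref{prop:P}]
By \eqref{Phi}, it suffices to prove \eqref{reproduce} with $U_{0,1}$ in place of $\Phi$ and $C\eps$ in place of $\eps$. The bound must be uniform in $\lambda$, and the construction must not involve $\lambda$. The majorants in Lemma \ref{lem:spike} for non-overlapping intervals are independent under $\Pb^0$. Bounds in $\tn{\cdot}$ therefore multiply.

\emph{Step 1: One constant mixture of actions.} Fix integers $i_0<i_1$. Let $v$ range over the dyadic subcubes of $\A$ of side $2^{-|v|}$, for $1\le|v|\le i_1$. Write $a_v$ for the centre of $v$ and $v^-$ for its parent, and let $a_\A$ be the centre of $\A$. Let $\mu$ be a probability measure on the centres of depth $i_1$. Then
\[
\mu=\dirac_{a_\A}+\sum_v\mu(v)(\dirac_{a_v}-\dirac_{a_{v^-}}).
\]
Fix $k_0>1$ with $(k_0+1)2^{-\eta}\le k_0-1$. Put $\rho=2^{-\eta i_0}$ and $p_v=\rho k_0^{-1}2^{-(l+\eta)|v|}$.

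We define the \emph{base} $\mathbf n=(n_v)$ of $\mu$. For $|v|=i_0$, round $(1-\rho)\mu(v)$ down to a multiple of $\rho2^{-li_0}$. For $|v|<i_0$, sum over the children. For $|v|>i_0$, put $n_v=0$. The set $\mathcal N$ of possible bases has size bounded in terms of $i_0,l,\eta$. Define
\[
\mu^{\mathbf n,z}=\dirac_{a_\A}+\sum_v\big(n_v+p_v(k_0+z_v)\big)(\dirac_{a_v}-\dirac_{a_{v^-}}).
\]
If all $z_v\in[-1,1]$, this is a probability measure. Indeed, each coefficient is nonnegative and at least the sum of its children's, and the coefficients of depth one sum to at most $1$.

We have $\mu=\mu^{\mathbf n,z^*}$ with $z_v^*=(\mu(v)-n_v)/p_v-k_0$. Put $Z_v=2|z_v^*|+1$. The numbers $\mu(v)-n_v$ are nonnegative. Their sum over depth $i$ is at most $2\rho$ if $i\le i_0$, and is $1\le\rho2^{\eta i}$ otherwise. Hence
\[
\sum_{|v|=i}p_vZ_v\le7\rho2^{\eta i},\qquad\sum_{|v|=i}Z_v\le7k_02^{(l+2\eta)i}.
\]
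Let $w_v=w_*2^{(1-3\eta)|v|}$, $l'=(l+3\eta)/(1-3\eta)$ and $\ell_v=|a_v-a_{v^-}|^{1-\eta}$. Choose first $w_*\ge2$ and then $i_0$, independently of $\mu$ and $i_1$, so that
\begin{align}\label{small}
\sum_v2Z_vw_v^{-l'}\le\frac12,\qquad\sum_vw_vZ_v\ell_vp_v\le Cw_*\rho\le\frac{\eps_0}{4e}.
\end{align}

Let $T_\kappa(z)=\prod_vT_{\kappa_v}(z_v)$ be the tensor Chebyshev polynomials. The Chebyshev coefficients of $z\mapsto U_{s,t}^{\mu^{\mathbf n,z}}$ are
\begin{align}\label{coef}
U_\kappa=2^{|\kappa|_0}\,\E\big[T_\kappa(z)U_{s,t}^{\mu^{\mathbf n,z}}\big],
\end{align}
where the $z_v$ are independent and have the arcsine law on $[-1,1]$. For $\kappa\ne0$, put $r_v=\max\{1,\eps_0\kappa_v/(|\kappa|\ell_vp_v)\}$. Write $z_v=(\omega_v+\omega_v^{-1})/2$ and move the contour $|\omega_v|=1$ to $|\omega_v|=r_v$. Each moved $z_v$ stays within distance $r_v$ of $[-1,1]$, so Lemma \ref{lem:spike}(ii) applies. Cauchy's estimate, together with $|\kappa|^{|\kappa|}\le e^{|\kappa|}|\kappa|!$ and $\kappa_v^{\kappa_v}\ge\kappa_v!$, gives
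\[
\|U_\kappa\|\le K_{s,t}\,2^{|\kappa|}\prod_vr_v^{-\kappa_v}\le K_{s,t}\frac{|\kappa|!}{\kappa!}\prod_v\Big(\frac{2e\ell_vp_v}{\eps_0}\Big)^{\kappa_v}.
\]
By \eqref{small} and the multinomial theorem,
\begin{align}\label{cheb}
\sum_\kappa w^\kappa Z^\kappa\|U_\kappa\|\le2K_{s,t},\qquad\sum_\kappa2^{|\kappa|}Z^\kappa(w^\kappa)^{-l'}\le2.
\end{align}
The Chebyshev recurrence gives $|T_\kappa(\omega z^*)|\le Z^\kappa$ for complex $|\omega|\le1$. So $\sum_\kappa T_\kappa(\omega z^*)U_\kappa$ converges uniformly on the closed disc. For small real $\omega$ it equals $U_{s,t}^{\mu^{\mathbf n,\omega z^*}}$, which is holomorphic near the disc by \eqref{small}. The two functions thus agree at $\omega=1$:
\begin{align}\label{extrap}
U^\mu_{s,t}=\sum_\kappa T_\kappa(z^*)U_\kappa.
\end{align}

\emph{Step 2: Reduction to few breakpoints.} Let $\G_j=\{i/j!:0\le i\le j!\}$ for $j\ge j_0$, where $1/j_0!\le\theta_0$. Call the open intervals cut out by $\G_j$ the $j$-cells. In this step, $C$ does not depend on $j_0$.

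Suppose that the averages of two paths over every $j$-cell are within distance $(j!)^{-1/2}$. Change one cell at a time, and apply \eqref{spike} up to the end of the surrounding $j_0$-cell. Since $\sum_{i\le j!}i^{\eta-1}\le C(j!)^\eta$, we obtain, with the supremum taken over all such pairs,
\begin{align}\label{tel}
\tn{U^\alpha_{0,1}-U^{\alpha'}_{0,1}}\le C(j_0)\,(j!)^{\eta-1/2}.
\end{align}

Round the actions of $\alpha$ to the centres of depth $i_1$. For a finite set $S\supset\G_{j_0}$, replace the rounded path by its time average between consecutive points of $S$. Write $U(S)$ for the operator $U_{0,1}$ of the resulting path.

Fix $j_1>j_0$. A point of $\G_j\setminus\G_{j-1}$ has \emph{level} $j$. Its \emph{ancestors} are the endpoints of the $i$-cells containing it, for $j_0\le i<j$. An ancestor of an ancestor is an ancestor. Let $A$ range over the subsets of $\G_{j_1}\setminus\G_{j_0}$ in which no point is an ancestor of another, including the empty set. Let $\bar A$ consist of $A$, its ancestors and $\G_{j_0}$. Then
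\begin{align}\label{mobius}
U(\G_{j_1})=\sum_A\Delta_A,\qquad\Delta_A=\sum_{A'\subset A}(-1)^{|A'|}U(\bar A\setminus A').
\end{align}
Indeed, a set $S$ occurs on the right only if it contains the ancestors of its points. It then occurs once for each set $A'$ of points outside $S$ whose ancestors all lie in $S$. The signs cancel unless $S=\G_{j_1}$.

Let $I_1,\dots,I_k$ be the components of $[0,1]\setminus(\bar A\setminus A)$ that meet $A$, in increasing order. Call $A\cap I_i$ a \emph{block}. A component containing a point of $A$ of level $j$ lies inside a $(j-1)$-cell. Therefore all points of a block have the same level $j(i)$ and the same ancestors, there are fewer than $j(i)$ of them, and $|I_i|\le\tau_i:=1/(j(i)-1)!$.

Let $s_i$ be the left endpoint of $I_i$ and let $t_i$ be the first point of the block. Then $s_i\in\G_{j(i)}$. Otherwise the right endpoint of the $j(i)$-cell containing $s_i$ would be a point of $\bar A\setminus A$ in $(s_i,t_i]$. So, given $t_i$, there are at most $j(i)$ possibilities for $s_i$ and at most $2^{j(i)}$ for the block. Put $\wt(A)=\prod_ij(i)!$.

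Let $s_i'=s_{i+1}$ if the next block lies in the same $j_0$-cell. Otherwise let $s_i'$ be the right endpoint of that cell. By the flow property, $\Delta_A$ is a product of at most one propagator per $j_0$-cell and one alternating sum for each $[s_i,s_i']$. The paths in the $i$-th sum differ only on $I_i$, where they have the same average. Pairing terms of opposite sign and using \eqref{spike}, we get
\[
\tn{\Delta_A}\le d_A:=C^{j_0!}\prod_iC\,2^{j(i)}\sqrt{\tau_i}\,\min\Big(1,\frac{\tau_i}{s_i'-t_i}\Big)^{1-\eta}.
\]
Sum over the blocks of each $j_0$-cell, beginning with the leftmost. For fixed level $j$ and fixed $s_i'$, the sum of the last factor over $t_i$ is at most $Cj(j!)^\eta$. Given the next block, $s_i'$ has at most $j(i+1)$ possible values. Hence, for large $j_0$,
\begin{align}\label{sumA}
\sum_A\wt(A)^{1/2-2\eta}d_A\le\Big[C\sum_{k\ge0}\Big(\sum_{j>j_0}C^j(j!)^{-\eta}\Big)^k\Big]^{j_0!}\le C(j_0).
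\end{align}
Similarly, $\sum_A\wt(A)^{-1-\eta}\le\sum_{k\ge0}(\sum_{j>j_0}2^j(j!)^{-\eta})^k\le2$.

Let $C_1=4|\mathcal N|\sup_{t-s\le\theta_0}\E^0K_{s,t}$. Take $j_0$ large enough that also $C_1^{3j}\le(j!)^\eta$ for $j>j_0$. Since $|\bar A|\le j_0!+1+3\sum_ij(i)$, we have for all $N\ge1$
\begin{align}\label{count}
C_1^{|\bar A|}\le C(j_0)\wt(A)^\eta,\qquad\sum_{\wt(A)\le N}C_1^{|\bar A|}\le C(j_0)N^{1+2\eta}.
\end{align}
None of these constants depends on $j_1$ or $i_1$. We now fix $j_0$.

\emph{Step 3: The experiment and the weights.} Put $N=\eps^{-1/(1/2-2\eta)}$ and $N'=N^{1+2\eta}/\eps$. By \eqref{tel}, we can choose $j_1$ and then $i_1$ so that $\tn{U^\alpha_{0,1}-U(\G_{j_1})}\le\eps$. By \eqref{sumA}, dropping the terms with $\wt(A)>N$ from \eqref{mobius} costs at most $C\eps$.

Each remaining $U(\bar A\setminus A')$ is a product of fewer than $|\bar A|$ propagators, with constant mixtures $\mu_1,\mu_2,\dots$. Expand each factor by \eqref{extrap}, and keep the terms with $\prod_iw^{\kappa^i}\le N'$. By \eqref{cheb} and \eqref{count}, the total error in $\tn{\cdot}$ is at most
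\[
\frac1{N'}\sum_{\wt(A)\le N}C_1^{|\bar A|}\le C\eps.
\]

A \emph{label} consists of a set $A$ with $\wt(A)\le N$, a subset $A'\subset A$, and a base $\mathbf n^i\in\mathcal N$ for each interval cut out by $\bar A\setminus A'$. By \eqref{count}, the number $\mathsf L$ of labels is at most $CN^{1+2\eta}$. Let $\zeta$ consist of a uniformly random label and independent arcsine vectors $z^i$. Let $\alpha^\zeta$ equal $\mu^{\mathbf n^i,z^i}$ on the $i$-th interval. Define
\[
\Lambda(\alpha,\zeta)=\mathsf L\,(-1)^{|A'|}\,\mathbf 1\{\text{each $\mathbf n^i$ is the base of $\mu_i$}\}\sum_{\prod_iw^{\kappa^i}\le N'}\ \prod_i2^{|\kappa^i|_0}\,T_{\kappa^i}\big(z^*(\mu_i)\big)\,T_{\kappa^i}(z^i).
\]
By \eqref{coef} and independence, $\E_\nu[\Lambda(\alpha,\zeta)U^{\alpha^\zeta}_{0,1}]$ is exactly the sum of the retained terms. By \eqref{cheb}, both the number of terms in the last display and the sum of their absolute values are at most $2^{|\bar A|}(N')^{l'}$. So the supremum of $|\Lambda|$ and the dimension of the span are at most
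\[
\B=CN^{1+3\eta}(N')^{l'}\le C\eps^{-(3l+2)-O(\eta)}.
\]

It remains to make $\alpha^\zeta$ an $\A$-valued path. On each cell of a finer grid $\G_j$, play the finitely many atoms of the mixture in turn, each for a time proportional to its mass. By \eqref{tel}, this adds an error of at most $C\B(j!)^{\eta-1/2}$, which is below $\eps$ for large $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hermite}]
For a deterministic path $\alpha$, the processes $X$ and $Y$ are independent under $\Pb^0$. Put $h_v=\int_0^1\phi_v(t)\cdot h(X_t)\d t$. Given $X$, the generating function of the Hermite polynomials gives
\[
\mathcal E=\sum_\kappa\frac{\prod_vh_v^{\kappa_v}}{\sqrt{\kappa!}}\,e_\kappa(Y).
\]
Let $|v|\ge0$ be the Haar level of $\phi_v$, with the constants placed at level $0$. Put $w_v=w_*2^{(1/2-\eta)|v|}$ and $s=2(1+\eta)/(1-2\eta)$. Level $i$ has at most $m2^{i+1}$ functions, so we can choose $w_*$ with $\sum_v3w_v^{-s}\le1/2$. For $\mathcal K=\{\kappa:w^\kappa\le N\}$, this gives $\sum_{\kappa\in\mathcal K}3^{|\kappa|}\le2N^s$. By Minkowski's inequality,
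\[
\|(I-\mathsf P)\Phi(\alpha,\cdot)\|_{L^2}\le\frac{2M}N\,\E\exp\Big(\frac12\sum_vw_v^2h_v^2\Big).
\]
Since $h$ is bounded and Lipschitz, for $i\ge1$ we have
\[
\sum_{|v|=i}h_v^2\le C\min\big(1,2^{-i(1-\eta)}[X]^2\big)\le C2^{-i(1-\eta)^2}[X]^{2-2\eta}.
\]
As $(1-\eta)^2>1-2\eta$, it follows that $\sum_vw_v^2h_v^2\le C(1+[X]^{2-2\eta})$. The expectation is therefore at most $C$, by Lemma \ref{lem:basic}(i). Take $N=C/\eps'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:F}]
In this proof, $C$ does not depend on $j_0$. Put $\varrho_j=\delta_{j-1}/\delta_j=2^{2j-1}$, so that a cell of level $j-1$ has $\varrho_j^2$ children. For a cell $c$ of level $j>j_0$, let $\Theta_c=1+|\zeta^u_c|/\delta_{j-1}$. The definition of $\nu_j$ gives
\begin{align}\label{digits}
\sum_a|a|\nu_j(a)\le C\delta_{j-1},\qquad\frac1{\nu_j(\zeta^u_c)}\le C\varrho_j^l\Theta_c^{l+2},\qquad\Theta_c\le\frac C{\delta_{j-1}}.
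\end{align}
Under any control, Lemma \ref{lem:basic}(i) gives
\begin{align}\label{moments}
\E[\Theta_c^q\mid\mathcal F_{t_{c^-}}]^{1/q}\le C\sqrt q,\qquad q\ge1.
\end{align}

\emph{Step 1: The variance.} Order the cells by their left endpoints, with coarser cells first in case of a tie. Let $\Hc_c$ be generated by the state up to $t_c$ and the digits preceding $c$, and let $\Hc_c^+=\Hc_c\vee\sigma(\zeta_c)$. Then $\E[w_c\mid\Hc_c]=1$ and $\E[w_c^2\mid\Hc_c]=1/\nu_j(\zeta_c^u)$.

Let $|z|^2=2^{-(l+2+\eta)}$, and put $a_j=|z|^{2j^2}=\delta_j^{l+2+\eta}$. We show by downward induction on the level $j$ of $c$ that
\begin{align}\label{induct}
\E[V_c\mid\Hc_c^+]=1,\qquad\E[|V_c-1|^2\mid\Hc_c^+]\le a_j.
\end{align}
This is trivial at level $j_1$. If it holds at level $j>j_0$, then \eqref{recursion} and \eqref{digits} give $\E[G_c\mid\Hc_c]=1$ and
\[
\E[|G_c-1|^2\mid\Hc_c]\le Ca_j\varrho_j^l\Theta_c^{l+2}=Ca_{j-1}\varrho_j^{-2-\eta}\Theta_c^{l+2}.
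\]
Now let $c$ have level $j-1$ and children $c_1,c_2,\dots$. The products $P_i=G_{c_1}\cdots G_{c_i}$ form a martingale. Put $v_i=\E[|P_i-1|^2\mid\Hc_c^+]$. We bound $|P_{i-1}|^2$ by $2+2|P_{i-1}-1|^2$. Using \eqref{moments} for the first term and the last bound of \eqref{digits} for the second, we obtain
\[
v_i\le v_{i-1}+Ca_{j-1}\varrho_j^{-2-\eta}\big(1+\delta_{j-1}^{-l-2}v_{i-1}\big)\le v_{i-1}+C\varrho_j^{-2-\eta}(a_{j-1}+v_{i-1}).
\]
After $\varrho_j^2$ steps, $v_i\le a_{j-1}(\exp(C\varrho_j^{-\eta})-1)\le a_{j-1}$, provided $j_0$ is large. This proves \eqref{induct}.

Successive conditioning over the roots now gives $\E|\Lambda^u(z)|^2\le C(j_0)$ on this circle. Parseval's identity and the Cauchy--Schwarz inequality yield
\[
\E(\Lambda_D^u)^2\le C(j_0)\sum_{i=0}^D|z|^{-2i}\le C(j_0)2^{(l+2+\eta)D}.
\]

\emph{Step 2: The spike expansion.} Expanding \eqref{recursion} gives
\[
\E[\Lambda^u(z)R]=\sum_Az^{\deg A}F_A,\qquad F_A=\E\Big[R\prod_{c\in A^\uparrow}w_c\prod_{c\in A}(w_c-1)\Big].
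\]
Here $A$ ranges over the sets of pairwise disjoint non-root cells, and $A^\uparrow$ consists of all roots and all strict ancestors of cells of $A$. List $A$ as $c_1,\dots,c_k$ in time order, with levels $j(1),\dots,j(k)$. Then $\deg A=\sum_ij(i)^2$. As in \eqref{Phi}, it suffices to bound $F_A$ with $R$ replaced by $e^{\lambda\int f}\varphi(X_1)$, where $|\lambda|\le1$ and $|\varphi|\le M$.

A factor $w_c$ replaces the random digit of $c$ by $\zeta^u_c$. Freeze the digits outside $A\cup A^\uparrow$. The state is then consulted only at the times in $\mathcal T=\{t_c:c\in A\cup A^\uparrow\}\cup\{1\}$, and no such time is interior to a cell of $A$. So $F_A$ is an iterated integral of kernels between consecutive points of $\mathcal T$.

Let $s_i'$ be the successor of $t_{c_i}$ in $\mathcal T$, and put $\omega_i=\delta_{j(i)}^2/(s_i'-t_{c_i})\le1$. On $[t_{c_i},s_i']$ the kernel is a difference $U_i^+-U_i^-$. Here $U_i^+$ uses the digit $\zeta^u_{c_i}$, and $U_i^-$ averages over a digit with law $\nu_{j(i)}$. The paths involved differ only on $c_i$, and there by at most the difference of the digits. By \eqref{spike} and \eqref{digits},
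\[
\|U_i^+-U_i^-\|\le C\delta_{j(i)-1}\Theta_{c_i}\omega_i^{1-\eta}.
\]

Let $\tilde\E$ refer to the control that uses the target digits on $A^\uparrow$ and, on each $c_i$, tosses a fair coin between the target digit and a random one. Let $D_i\le2e^M$ be the density of $|U_i^+-U_i^-|$ with respect to the transition kernel of this control. On any other interval, of length $\theta$, the kernel is dominated by $e^{M\theta}$ times the transition kernel. Hence the iterated integral has modulus at most $C\tilde\E\prod_iD_i$. Since $\Theta_{c_i}$ is known at time $t_{c_i}$, successive conditioning gives
\[
\tilde\E\prod_i\frac{D_i}{\Theta_{c_i}}\le\prod_iC\delta_{j(i)-1}\omega_i^{1-\eta}.
\]

To remove the factors $\Theta_{c_i}$, consider the cells of $A$ of one level $j$. Apply H\"older's inequality to the at most $\varrho_j^2$ cells with a common parent, and then \eqref{moments} to one parent after another. The $L^q$ norm of their product is at most $C\varrho_j\sqrt q$ per cell. H\"older's inequality across levels, with $q=2^j/\eta$, gives $\|\prod_i\Theta_{c_i}\|_{L^{1/\eta}}\le\prod_iC^{j(i)}$. One more application of H\"older's inequality gives
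\[
\tilde\E\prod_iD_i\le(2e^M)^k\Big(\tilde\E\prod_i\frac{D_i}{\Theta_{c_i}}\Big)^{1-\eta}\Big\|\prod_i\Theta_{c_i}\Big\|_{L^{1/\eta}}.
\]
These bounds are uniform in the frozen digits. Therefore
\[
|F_A|\le C\prod_iC^{j(i)}\delta_{j(i)}^{1-\eta}\,\omega_i^{1-2\eta}.
\]

\emph{Step 3: The bias.} If $c_i$ is the last cell of $A$ in its root, then $s_i'$ is the end of that root. Otherwise $s_i'$ is the left endpoint of $c_{i+1}$ or of one of its ancestors, which leaves at most $j(i+1)$ possibilities. For fixed $s_i'$ and level $j$, the sum of $\omega_i^{1-2\eta}$ over the positions of $c_i$ is at most $C\delta_j^{-4\eta}$. Summing within each root from left to right, we find for large $j_0$ that
\[
\sum_A2^{(1-6\eta)\deg A}|F_A|\le C\Big[\sum_{k\ge0}\Big(\sum_{j>j_0}C^j2^{-\eta j^2}\Big)^k\Big]^{\delta_{j_0}^{-2}}\le C(j_0).
\]
Hence $|\E[\Lambda^u_DR]-\E[\Lambda^u(1)R]|\le C(j_0)2^{-(1-6\eta)D}$.

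Finally, the target digits telescope. So $\E[\Lambda^u(1)R]$ is the cost of playing $\lfloor u(t_c,X_{t_c})\rfloor_{j_1}$ on each cell $c$ of level $j_1$. By Lemma \ref{lem:basic}, this cost is within $C\delta_{j_1}\le C2^{-D}$ of $J(u)$.
\end{proof}

\end{document}
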